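# Bounded interaction in the lifting of continuous knapsack inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a lifting function is superadditive, each lifting coefficient can be checked on its own. We ask how many units of the lifted variables must be checked together when it is not. We consider knapsack sets with positive weights and one continuous variable, and we lift variables fixed at zero. For the 2-integer facets we determine this number exactly, provided the first variable is free in sign or the capacity is large relative to the weights. For any nontrivial facet with integer coefficients at most $Q$, in any dimension, the number is at most $2^{O(Q^2\log Q)}$, and it can be $2^{\Omega(Q^{1/3})}$. Hence, for fixed $Q$, all valid liftings are described by polynomially many inequalities. When the coefficients may grow, exact sequential lifting is NP-hard, even for 2-integer facets with coefficients given in unary.

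## 1 Introduction

Lifting goes back to Gomory (1969). Wolsey (1977) showed that it is sequence independent when the lifting function is superadditive, and Gu, Nemhauser & Savelsbergh (2000) and Atamtürk (2004) extended this result to mixed integer sets. For knapsack sets with a continuous variable, superadditivity holds for the continuous cover inequalities of Marchand & Wolsey (1999) and for the facets with one integer variable (Atamtürk 2003; see Li, Wang, Chen & Dai 2026 for a nonlinear extension). Agra & Constantino (2003) showed that it can fail with two integer variables, and constructed superadditive approximations. Here we measure that failure.

We consider the set
$$X=\Big\{(y,s)\in\mathbb Z^N\times\mathbb R:\ \sum_{j\in N}a_jy_j\le D+s,\ 0\le y\le u,\ s\ge0\Big\},$$
where $a_j$ and $D$ are positive rationals and each $u_j$ is a positive integer or $\infty$. We start from a facet of the restriction obtained by setting some integer variables to zero. Its *interaction number* $r$ is the least number such that every invalid lifting is violated at a point where the lifted variables sum to at most $r$. Superadditivity is the case $r=1$.

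Without the continuous variable, small coefficients give no bound on $r$. For the constraint $Dy_1+y_2\le D$ with integer $D\ge 2$, the lifting $y_1+y_2/(D-1)\le1$ of $y_1\le1$ is violated only at $(0,D)$. Our main result is that one continuous variable removes this behaviour. For every nontrivial facet with integer coefficients, $r$ is bounded in terms of the largest coefficient alone. The weights, the capacity, the upper bounds and the dimension play no role. For the 2-integer facets we obtain an exact formula, under the condition on the capacity given in Theorem 3.1.

The closest earlier results concern 0-1 knapsack sets. Balas & Zemel (1978) described the simultaneous liftings of a cover by an exponentially large system, and Hartvigsen & Zemel (1992) showed that checking them is coNP-complete. Sequential lifting of a cover is polynomial (Zemel 1989), but NP-hard when some variables are fixed at one (Chen & Dai 2021). Chen & Zhu (2022) recognize facets in polynomial time when the whole inequality has a fixed number of distinct coefficients, whereas we put no restriction on the lifted coefficients. Basu, Dey & Paat (2019) study a related question for multi-row cuts, namely how fixing one lifting coefficient determines the others.

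In Section 2 we define the interaction number. In Section 3 we compute it for the 2-integer facets. In Section 4 we bound it for arbitrary facets. In Section 5 we derive the consequences for the complexity of exact lifting. The more technical proofs are in the Appendix.

## 2 Lifting and the interaction number

Let $M\subseteq N$ and $I=\{x\in\mathbb Z^M:0\le x_j\le u_j\}$, and let $X_M$ be the restriction of $X$ to $y_j=0$, $j\notin M$. Suppose
$$\sum_{j\in M}\alpha_jy_j\le\alpha+\beta s\tag{2.1}$$
defines a facet of $conv(X_M)$. We assume it is *nontrivial*, that is, neither a bound on a variable nor the knapsack constraint. In particular $\beta>0$. A *lifting* of (2.1) is an inequality
$$\sum_{j\in N}\alpha_jy_j\le\alpha+\beta s.\tag{2.2}$$

Define
$$B_j=\beta a_j-\alpha_j,\qquad \Delta=\beta D-\alpha,\qquad A(y)=\sum_j\alpha_jy_j,\qquad B(y)=\sum_jB_jy_j .$$
At the smallest feasible value of $s$, the left side of (2.2) minus the right side equals $\min\{A(y)-\alpha,\ \Delta-B(y)\}$. Thus $y$ gives a violated point if and only if
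$$A(y)>\alpha\quad\text{and}\quad B(y)<\Delta.\tag{2.3}$$
For the same reason, the lifting function of (2.1) is
$$\phi^c(z)=\min_{x\in I}\ \max\{\alpha-A(x),\ B(x)-\Delta+\beta z\}.\tag{2.4}$$

An *item* is a pair $(a_j,\alpha_j)$ with $a_j>0$ rational. We write $y=(x,T)$, where $x\in I$ and $T$ is the multiset containing $y_j$ copies of item $j$ for each $j\notin M$. We denote by $a(T)$, $A(T)$ and $B(T)$ the corresponding sums, and we call $(x,T)$ *violating* if it satisfies (2.3).

**Definition 2.1** *A multiset $T$ of items is bad if $(x,T)$ is violating for some $x\in I$, or equivalently if $A(T)>\phi^c(a(T))$. It is minimal if no proper submultiset is bad. The interaction number $r$ of (2.1) is the supremum of $|T|$ over all minimal bad multisets of items.*

**Proposition 2.2** *(i) Inequality (2.2) is valid for $X$ if and only if*
$$\sum_{j\notin M}\alpha_jy_j\le\phi^c\Big(\sum_{j\notin M}a_jy_j\Big)\quad\text{for all integer } y_j\in[0,u_j]\text{ with }\sum_{j\notin M}y_j\le r.\tag{2.5}$$
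*(ii) $r=1$ if and only if $\phi^c$ is superadditive on $[0,+\infty[$.*

**Proof:** Every bad multiset contains a minimal one, which gives (i). If $\phi^c$ is superadditive, a multiset with no bad item is not bad. Conversely, let $r=1$. For rational $z_1,z_2>0$, the items $(z_1,\phi^c(z_1))$ and $(z_2,\phi^c(z_2))$ are not bad, so neither is the pair. Superadditivity follows by continuity. □

We call $x\in I$ *tight* if it is the integer part of a point of the facet. This holds if and only if $A(x)\ge\alpha$ and $B(x)\le\Delta$.

**Lemma 2.3** *The tight points affinely span $\mathbb R^M$, and $\alpha_j\ge0$, $B_j\ge0$ for all $j\in M$.*

**Proof:** Since $\beta>0$, the projection of the facet onto $\mathbb R^M$ is full dimensional. So there are tight points $x,x'$ with $x+e_j\in I$ and $x'-e_j\in I$. Recall that $\alpha_j+B_j>0$. If $B_j<0$ then $x+e_j$ satisfies (2.3), and if $\alpha_j<0$ then $x'-e_j$ does. □

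## 3 The 2-integer continuous knapsack inequalities

In this section $M=\{1,2\}$ and $u_1=u_2=\infty$, and we write $R$ for $X_M$. Let $Y_\le$ and $Y_\ge$ be the sets of $y\in\mathbb N_0^2$ with $a_1y_1+a_2y_2\le D$ and $a_1y_1+a_2y_2\ge D$, respectively. Up to exchanging the two variables, each nontrivial facet of $conv(R)$ has one of the following forms, where $p\ge0$ and $q\ge1$ are coprime integers (Agra & Constantino 2003, Propositions 7.1 and 7.4).

**(F1)** $qy_1+py_2\le\alpha+\beta s$, where $qy_1+py_2\le\alpha$ defines a facet of $conv(Y_\le)$ and $p/q\le a_2/a_1$. The inequality is tight, with $s>0$, at a point $w$ with $qw_1+pw_2=\alpha+1$ and $0\le w_2<q$.

**(F2)** $qy_1+py_2+\beta(D+s-a_1y_1-a_2y_2)\ge\delta$, where $qy_1+py_2\ge\delta$ defines a facet of $conv(Y_\ge)$ and $p/q\ge a_2/a_1$. The inequality is tight, with $s=0$, at a point $w$ with $qw_1+pw_2=\delta-1$ and $0\le w_2<q$.

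In both cases $w$ is the point that gives the value $\eta^j=1/\beta$ in those propositions. We set $m=w_2$. We assume $p/q\ne a_2/a_1$, since otherwise the facet is a mixed integer rounding inequality.

Let $\underline R$ be the relaxation of $R$ in which $y_1$ may be negative. Agra and Constantino use the same relaxation to describe their lifting function. Definition 2.1 and Proposition 2.2 apply to it with $I=\mathbb Z\times\mathbb N_0$.

**Theorem 3.1** *Consider a facet of type (F1) or (F2) with $p/q\neq a_2/a_1$.*

*(i) Its interaction number with respect to $\underline R$ is exactly $q-m$.*

*(ii) Suppose $D\ge2qa_j$ for all $j\in N$. Then a lifting is valid for $X$ if and only if (2.5) holds with $r=q-m$. For some lifted variable of weight at most $a_1$, no smaller value of $r$ suffices.*

First we bring both families to a common form. In case (F1) we have $A(y)=qy_1+py_2$, and we set $p'=p$. In case (F2) we have $B(y)=qy_1+py_2$ and $\Delta=\delta$. We then replace $y_1$ by $-y_1$ and $(A,B,\alpha,\Delta)$ by $(-B,-A,-\Delta,-\alpha)$, for the items as well, and we set $p'=-p$. This change preserves both (2.3) and $\mathbb Z\times\mathbb N_0$.

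In either case we now have $A(y)=qy_1+p'y_2$, and substitution gives
$$B(y)=\varepsilon\big(\rho A(y)+y_2\big),\quad\text{where }\varepsilon=\beta\,|a_2-pa_1/q|>0\text{ and }\varepsilon\rho=\beta a_1/q-1 .$$
We divide $B$ and $\Delta$ by $\varepsilon$. Since $A(w)=\alpha+1$ and $B(w)=\Delta$, we obtain $\Delta=\rho(\alpha+1)+m$.

For $n\in\mathbb Z$, let $h(n)\in\{0,\dots,q-1\}$ be the solution of $p'h\equiv n\pmod q$. Then $m=h(\alpha+1)$, and we set $b=h(\alpha)$. The facet of $conv(Y_\le)$ or $conv(Y_\ge)$ contains two integer points, so it contains one with $y_2\ge b+q$. That point has $A=\alpha$ and $B\le\Delta$. Hence
$$\rho\ge q+b-m.\tag{3.1}$$

The least value of $B(x)$ over $x\in\mathbb Z\times\mathbb N_0$ with $A(x)=n$ is $U(n)=\rho n+h(n)$. Define
$$C(n)=\begin{cases}U(n),&\text{if }h(n)\le m,\\ U(n)-q,&\text{if }h(n)>m.\end{cases}$$

**Lemma 3.2** *A multiset $T$ is bad for $\underline R$ if and only if $B(T)<C(\lceil A(T)\rceil)$. In that case there is a violating point with $x_2<q$. Moreover, $C(n+q)=C(n)+\rho q$ and $C(1)\ge q$.*

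**Proof:** The difference $h(n+1)-h(n)$ is congruent to $m-b$ modulo $q$ and exceeds $-q$. So it is at least $m-b-q$, and $U$ is nondecreasing by (3.1).

Let $n=\lceil A(T)\rceil$. Then $A(x)+A(T)>\alpha$ if and only if $A(x)\ge\alpha+1-n$. By monotonicity, $T$ is bad if and only if
$$B(T)<\Delta-U(\alpha+1-n)=\rho n+m-h(\alpha+1-n),$$
and we may take $x_2=h(\alpha+1-n)$. Since $h(\alpha+1-n)\equiv m-h(n)$, the right side equals $C(n)$. Periodicity is clear, and $C(1)=\rho+m-b\ge q$ by (3.1). □

In particular $C(0)=0$, so the facet remains valid for $\underline R$. The next proof adapts the pigeonhole argument that Gomory (1969) used for irreducible points of group problems.

**Proof of Theorem 3.1:** (i) Let $T$ be a minimal bad multiset, let $(x,T)$ be violating, and let $S$ be a nonempty proper submultiset. Put $n=\lceil A(S)\rceil$. As $S$ is not bad, $B(S)\ge C(n)$.

Suppose $B(S)\ge U(n)$, and take $x'$ with $A(x')=n$ and $B(x')=U(n)$. Then $(x+x',T\setminus S)$ is violating, contrary to minimality. Therefore
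$$h(n)>m\quad\text{and}\quad C(n)\le B(S)<C(n)+q.\tag{3.2}$$

Order the items of $T$. For $1\le i<|T|$, let $T_i$ consist of the first $i$ items and let $n_i=\lceil A(T_i)\rceil$. We claim that the values $h(n_i)$ are distinct.

Suppose $n_{i'}-n_i=tq$ with $i<i'$ and $t\in\mathbb Z$, and let $S=T_{i'}\setminus T_i$. Then $\lceil A(S)\rceil$ is $tq$ or $tq+1$. The first value is excluded by (3.2), because $h(tq)=0$. So $B(S)\ge C(tq+1)\ge\rho tq+q$. But (3.2) for $T_i$ and $T_{i'}$ gives
$$B(S)<C(n_{i'})+q-C(n_i)=\rho tq+q,$$
a contradiction. Only $q-1-m$ residues exceed $m$, so $|T|\le q-m$.

For the lower bound, return to the original data and consider the item
$$(ta_1-a_2,\ t\alpha_1-\alpha_2),\qquad t=\lfloor a_2/a_1\rfloor+1.\tag{3.3}$$
Its weight lies in $]0,a_1]$. In the common form it has $(A,B)=(n,\rho n-1)$ for an integer $n\equiv-p'\pmod q$. For $1\le i\le q$, a multiset of $i$ copies has $B=\rho in-i$ and $h(in)=q-i$. If $i<q-m$ then $C(in)=\rho in-i$, so it is not bad. If $i=q-m$ then $C(in)=\rho in+m$, so it is bad.

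(ii) A multiset that is bad for $R$ is bad for $\underline R$. By (i), it suffices to prove the converse for multisets $S$ of at most $q$ items, each of weight at most $D/(2q)$. In the original variables, take a violating point $(x,S)$ with $x_2<q$. If $x_1<0$, raise it to $0$. Since $\alpha_1\ge0$, we still have $A>\alpha$. The total weight is now less than $D$, so the point is violated with $s=0$. □

**Corollary 3.3** *Consider a facet of type (F1) with $q\ge2$ and $p/q<a_2/a_1$. Let $f\in\{1,\dots,q-1\}$ satisfy $pf\equiv-1\pmod q$. With respect to $\underline R$, we have $r=f-b$ if $b<f$, and $r=f-b+q$ otherwise. In particular, the lifting function over $\underline R$ is superadditive if and only if $f=b+1$.*

**Proof:** We have $m\equiv b-f\pmod q$. Apply Theorem 3.1 and Proposition 2.2. □

In the notation of Agra and Constantino, $f=f^{\ell(k(j))}$ and $b=b^{j-1}$. So $r$ can be read from the quantities that describe the facet.

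**Example 3.4** *Their running example is $21y_1+76y_2\le1154+s$, with the facet $5y_1+18y_2\le274+s$. Here $b=f=3$, so $r=5$. The item (3.3) is $(8,2)$. For the constraint $21y_1+76y_2+8y_3\le1154+s$, the inequality*
$$5y_1+18y_2+2y_3\le274+s$$
*holds whenever $y_3\le4$, but fails at $y=(53,0,5)$, $s=0$. By Theorem 3.1, five units also suffice to test any lifting with any number of variables of weight at most $115$.*

## 4 Arbitrary facet defining inequalities

We return to the notation of Section 2. The set $M$ and the upper bounds are arbitrary, and there is no condition on $D$.

**Theorem 4.1** *Let (2.1) be a nontrivial facet of $conv(X_M)$ whose coefficients $\alpha_j$, $j\in M$, are integers at most $Q$. Then*
$$r\le1+\kappa(2Q)^{\kappa+4},\qquad\text{where }\kappa=\min\{|M|,\ 4Q(Q+1)\}.$$

We show that $r$ is governed by a single ratio $\Gamma$, and then we bound $\Gamma$.

A sum of integer vectors is *conformal* if no coordinate has entries of opposite signs. A *piece* is a nonzero $g\in\mathbb Z^M$ with $\|g\|_1\le2Q$ and $0\le A(g)\le Q$. The following is a variant of a bound of Lambert (1987), and is proved in the Appendix.

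**Lemma 4.2** *Every $g\in\mathbb Z^M$ with $A(g)\ge0$ is a conformal sum of pieces.*

Let $x^0$ minimize $B$ over $\{x\in I:A(x)\ge\alpha\}$, and set
$$c=\Delta-B(x^0),\qquad\Gamma=\max_{j\in M}B_j/c .$$
The facet is nontrivial, so neither $A$ nor $B$ is zero on $\mathbb R^M$. By Lemma 2.3, some tight point has $B<\Delta$ and some tight point has $A>\alpha$. Hence $c>0$, and validity gives $A(x^0)=\alpha$. In particular $\alpha$ is an integer.

Let $\mathcal G$ be the set of pieces $g$ such that $x^0+g$ is tight. Each of them satisfies $0\le B(g)\le c$.

**Lemma 4.3** *The set $\mathcal G$ spans $\mathbb R^M$. It contains a piece $g^0$ such that $w=x^0+g^0$ satisfies $A(w)\ge\alpha+1$ and $B(w)=\Delta$.*

**Proof:** Let $x$ be tight, and write $x-x^0$ as a conformal sum of pieces. Each piece $g$ has $x^0+g\in I$, so $B(g)\ge0$ by the choice of $x^0$. These values sum to at most $c$, so every piece belongs to $\mathcal G$. The first claim now follows from Lemma 2.3. If $A(x)>\alpha$, some piece has $A(g^0)\ge1$, and validity gives $B(x^0+g^0)=\Delta$. □

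**Proposition 4.4** $\dfrac{\Gamma-1}{Q+1}<r\le8Q^4\,\Gamma+1$.

**Proof:** *Upper bound.* Let $T$ be a minimal bad multiset with $|T|\ge2$, and let $(x,T)$ be violating. Every item of $T$ has $\alpha_j>0$, since otherwise $B_j>0$ and the item could be removed. No single item is bad, so adding it to $x^0$ shows that $B_j\ge c>0$.

Define the prefixes $T_i$, $1\le i<|T|$, as before. The point $(x,T_i)$ is not violating and $B(x)+B(T_i)<\Delta$. Hence
$$0<A(T_i)\le\alpha-A(x)=A(x^0-x).\tag{4.1}$$

Write $x^0-x$ as a conformal sum of pieces $g_1,\dots,g_L$. For each $j\in M$, *reserve* $|g^0_j|$ of the pieces whose $j$th entry is nonzero, or all of them if there are fewer. At most $2Q$ pieces are reserved. Number them last, and let $L'$ be the number of unreserved pieces.

If $g$ is the sum of any subset of the pieces, then $x+g\in I$ and $x^0-g\in I$. If these pieces are unreserved, then also
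$$w-g\in I.\tag{4.2}$$
Indeed, for each $j$, either $g_j=0$ or $|g_j|+|g^0_j|\le|x^0_j-x_j|$. In the latter case, if $g^0_j$ and $-g_j$ have the same sign, then $w_j-g_j$ lies between $x^0_j$ and $x_j$. Otherwise it lies between $w_j$ and $x^0_j-g_j$.

Let $G_l=g_1+\dots+g_l$, with $G_0=0$. For each $i$, let $l=l(i)$ be the largest index $l\le L'$ with $A(G_l)<A(T_i)$. Notice that $l(i)$ is nondecreasing. By (4.1) there is an index $l'$ with $l<l'\le l+2Q$ and $A(G_{l'})\ge A(T_i)$.

The points $(x^0-G_l,\,T_i)$ and $(x+G_{l'},\,T\setminus T_i)$ both have $A>\alpha$. By minimality, both have $B\ge\Delta$. The first gives $B(T_i)-B(G_l)\ge c$. The second, compared with $(x,T)$, gives $B(T_i)<B(G_{l'})$. Every piece has $|B(g)|\le2Q\Gamma c$. Therefore
$$P_i:=\big(A(T_i)-A(G_{l(i)}),\ B(T_i)-B(G_{l(i)})\big)\ \in\ \ ]0,2Q^2]\times[c,4Q^2\Gamma c[ .$$

This rectangle is covered by at most $8Q^4\Gamma$ half-open cells of size $1\times c$. Suppose $P_i$ and $P_{i'}$, with $i<i'$, lie in the same cell. Let $S=T_{i'}\setminus T_i$ and $g=G_{l(i')}-G_{l(i)}$. Then
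$$\xi=A(S)-A(g)\in\ ]-1,1[,\qquad\zeta=B(S)-B(g)\in\ ]-c,c[ .$$
There are three cases.

- If $\zeta<0$, then $(w-g,S)$ has $A\ge\alpha+1+\xi>\alpha$ and $B=\Delta+\zeta<\Delta$. By (4.2) it is violating.
- If $\xi>0$, then $(x^0-g,S)$ has $A=\alpha+\xi$ and $B=\Delta-c+\zeta$, so it is violating.
- If $\xi\le0$ and $\zeta\ge0$, then $(x+g,T\setminus S)$ is violating, because $(x,T)$ is.

Each case contradicts minimality. Hence $|T|-1\le8Q^4\Gamma$.

*Lower bound.* We may assume $\nu=\lceil\Gamma\rceil-1\ge1$. Take $j$ with $B_j=\Gamma c$ and a tight point $x$ with $x_j\ge1$. Consider the item with $A=(Q+1)/\nu$ and $B=c$. Then $x-e_j$ together with $\nu$ copies of this item is violating.

On the other hand, $i$ copies with $1\le i\le\nu/(Q+1)$ have $A\le1$. They give $A>\alpha$ only together with a point $x'$ satisfying $A(x')\ge\alpha$. Such a point has $B(x')\ge\Delta-c$, so these copies are not bad. Thus $r>\nu/(Q+1)$. □

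**Lemma 4.5** $\Gamma\le2\kappa(2Q)^\kappa$.

**Proof:** For each $t\in\{0,\dots,Q\}$, we mark two groups of variables with $\alpha_j=t$:

- the $2Q$ variables with largest $B_j$ among those with $x^0_j>0$;
- the $2Q$ variables with smallest $B_j$ among those with $x^0_j<u_j$.

If there are fewer than $2Q$ candidates for a group, we mark them all. The set $K$ of marked variables has $|K|\le\kappa$.

Let $j\notin K$, and take $g\in\mathcal G$ with $g_j\ne0$. Suppose $g_j>0$. Since $g$ has fewer than $2Q$ other nonzero entries, there is $i\in K$ with $g_i=0$, $\alpha_i=\alpha_j$, $x^0_i<u_i$ and $B_i\le B_j$. The point $x^0+g-e_j+e_i$ lies in $I$ and has $A\ge\alpha$. So $B(g)-B_j+B_i\ge0$, and $|B_j-B_i|\le c$. The case $g_j<0$ is symmetric. In either case set $\pi(j)=i$, and let $\pi$ be the identity on $K$.

The linear map $e_j\mapsto e_{\pi(j)}$ sends $\mathcal G$ to a spanning set of $\mathbb R^K$. Each image is an integer vector $g'$ with $\|g'\|_1\le2Q$ and $|B(g')|\le(2Q+1)c$. Cramer's rule, applied to $|K|$ independent images, gives
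$$B_i\le\kappa(2Q+1)(2Q)^{\kappa-1}c\qquad\text{for all }i\in K .$$
For an unmarked variable the bound increases by at most $c$. □

Theorem 4.1 follows from Proposition 4.4 and Lemma 4.5. For the facets of type (F1) it gives $r=O(\max\{p,q\}^6)$, with no condition on $D$. In unbounded dimension no polynomial bound holds.

**Theorem 4.6** *For every prime $n$ there is a nontrivial facet (2.1), in general integer variables, with integer coefficients at most $Q=1515n^3$ and $\Gamma\ge2^n/12$.*

The proof is given in the Appendix. By Proposition 4.4, the largest interaction number of a nontrivial facet with integer coefficients at most $Q$ therefore lies between $2^{\Omega(Q^{1/3})}$ and $2^{O(Q^2\log Q)}$. The correct power of $Q$ remains open.

## 5 The complexity of exact lifting

By Proposition 2.2, the valid vectors of lifting coefficients form a polyhedron defined by at most $(|N\setminus M|+1)^r$ inequalities. Let $\mathcal L$ denote the input length.

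**Corollary 5.1** *Fix $Q$. Given $X$ and a nontrivial facet (2.1) with integer coefficients at most $Q$, each of the following can be done in polynomial time:*

*(a) deciding whether a given lifting is valid;*

*(b) computing the exact sequential lifting in any given sequence;*

*(c) finding a valid lifting that is most violated by a given nonnegative point.*

*For the 2-integer facets in Theorem 3.1(ii), these tasks take time $\mathcal L^{O(q)}$.*

**Proof:** Let $V(\ell)=\min\{B(x):x\in I,\ A(x)\ge\ell\}$. This integer program has one constraint with coefficients at most $Q$, so it is solvable in polynomial time (Eisenbrand & Weismantel 2020). By (2.4), for $z\ge0$,
$$\phi^c(z)=\min_{\ell=0,\dots,\alpha+1}\max\{\alpha-\ell,\ V(\ell)-\Delta+\beta z\},$$
and the minimum is found by bisection. If $|M|=2$, then $\phi^c$ is a mixed integer program in fixed dimension.

Thus, using the bound on $r$ from Theorem 4.1 or Theorem 3.1, we can write down the system (2.5) within the stated time. This gives (a), and (c) is a linear program. In (b), each coefficient is obtained from one inequality of (2.5) and lies in $[0,\beta a_j]$. Each step multiplies the common denominator by at most $r$, so the sizes remain polynomial. □

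Next we show that the linear dependence of the exponent on $q$ is necessary, assuming the Exponential Time Hypothesis (ETH). For $q\ge3$ consider the constraint and the inequality
$$q(q^2+1)y_1+(q^2+2)y_2\le3q^2(q^2+1)-1+s,\qquad qy_1+y_2\le3q^2-1+s.\tag{5.1}$$

**Theorem 5.2** *The inequality in (5.1) is a facet of type (F1). With $q$ given in unary, computing its exact sequential lifting in a given sequence is NP-hard, even for instances satisfying the hypothesis of Theorem 3.1(ii). Unless ETH fails, there is no function $F$ for which this can be done in time $F(q)\,\mathcal L^{o(q)}$.*

The proof is given in the Appendix. Notice that only variables fixed at zero are lifted, which is the case that is polynomial for 0-1 covers.

## 6 Appendix

**Proof of Lemma 4.2.** It suffices to treat a nonzero $g$ that is not a conformal sum of two nonzero vectors with $A\ge0$. Write $g$ as a conformal sum of $\nu=\|g\|_1$ signed unit vectors. If $\nu=1$, then $g$ is a piece. Otherwise no unit has $A=0$, and $A(g)<Q$, since in either case a unit could be split off.

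Order the units as follows. Take one with $A>0$ when the partial sum of the $A$-values is nonpositive, and one with $A<0$ when it is positive. Once the required kind is exhausted, the partial sums move monotonically to $A(g)$. So all $\nu$ nonempty partial sums lie in $\{1-Q,\dots,Q\}$. If $\nu>2Q$, two of them coincide, and the block between them can be split off. □

**Proof of Theorem 4.6.** By Bose & Chowla (1962), there are integers $v_1,\dots,v_n\in[1,n^3]$ such that distinct multisets of three of them have distinct sums. Let
$$\sigma_0=3v_1,\qquad\sigma_i=2v_i+v_{i+1}\ \ (1\le i<n),\qquad L=3n^3,\qquad K=5L,\qquad\alpha=300K .$$
We use the following unbounded integer variables.

| variable | range | coefficient |
|---|---|---|
| $\mathsf p_i$ | $1\le i\le n$ | $67K+v_i$ |
| $\mathsf c_i$ | $0\le i<n$ | $99K-\sigma_i$ |
| $\mathsf r_t$ | $-L\le t\le L$ | $100K+t$ |
| $\mathsf z$ | | $101K$ |

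The largest coefficient is $Q=101K$. A solution of $A(x)=\alpha$ has at most four units, so its multiples of $K$ must sum to $300K$. The only possibilities are $100+100+100$, $99+100+101$ and $99+67+67+67$. Hence the solutions are
$$\mathsf r_t+\mathsf r_{t'}+\mathsf r_{-t-t'},\qquad\mathsf c_i+\mathsf r_{\sigma_i}+\mathsf z,\qquad\mathsf c_i+2\mathsf p_i+\mathsf p_{i+1}\ \ (i\ge1),\qquad x^0=\mathsf c_0+3\mathsf p_1 .$$

Let $\mathcal P$ be the polyhedron of pairs $(B,\Delta)$ such that

- $B(x^0)=\Delta-3$;
- $B(x)=\Delta$ for every other solution of $A(x)=\alpha$;
- $B(x)\ge\Delta$ whenever $\alpha<A(x)\le\alpha+Q$.

To see that $\mathcal P\neq\emptyset$, take $\Delta=\rho\alpha$ and $B=\rho A$, subtract $(-2)^{i-1}$ from $B(\mathsf p_i)$, and let $\rho$ be large. The constraints for $x^0$ and the points $x^0+e_j$ show that $\mathcal P$ is pointed and that $B_j\ge3$ on $\mathcal P$.

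Choose a vertex of $\mathcal P$, and set $a_j=\alpha_j+B_j$, $D=\alpha+\Delta$ and $\beta=1$. Every $x$ with $A(x)>\alpha$ dominates a point with $\alpha<A\le\alpha+Q$, so (2.1) is valid. The active constraints at the vertex correspond to tight points that affinely span $\mathbb R^M$. So (2.1) is a nontrivial facet, with $c=3$.

The first group of solutions forces $B(\mathsf r_t)=B(\mathsf r_0)+\lambda t$ for some $\lambda$. Put
$$\theta_i=B(\mathsf p_i)-\lambda v_i-\tfrac13\big(B(\mathsf z)+B(\mathsf r_0)\big).$$
Comparing the two solutions that contain $\mathsf c_i$ gives $3\theta_1=-3$ for $i=0$, and $2\theta_i+\theta_{i+1}=0$ for $i\ge1$. So $|\theta_n|=2^{n-1}$. All $B_j$ lie in $[0,3\Gamma]$, so $|\lambda|L\le3\Gamma$ and $|\theta_n|\le6\Gamma$. □

**Proof of Theorem 5.2.** For (5.1) we have $\beta=1$, $B(y)=\rho A(y)+y_2$ with $\rho=q^2$, and $\Delta=\rho(\alpha+1)$. So the inequality is valid. It is tight at $(3q-1,q-1)$ and $(3q-2,2q-1)$ with $s=0$, and at $w=(3q,0)$ with $s=1$. Thus it is of type (F1), with $m=0$ and
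$$C(n)=\rho n-\big((-n)\bmod q\big).$$

Let $k=q-1$. We reduce from the following problem: given integers $0<v_1<\dots<v_\nu\le\tau$, do $k$ of them, with repetitions allowed, sum to $\tau$?

Denote by $[n,F,H]$ the item with
$$A=n-F,\qquad B=\rho n-(q-n)+H,$$
and weight $A+B$. Set $H_0=q$ and, for $1\le i\le\nu$,
$$F_i=\frac{v_i}{2\tau+2},\qquad H_i=1+\frac{\tau-v_i}{(k-1)\tau+1}.$$
The $F_i$ increase and lie in $]0,\frac12[$. The $H_i$ decrease and are at least $1$. The lifted variables are unbounded, with items
$$O_i=[1,\ 1-F_i,\ q-H_{i-1}],\qquad P_i=[k,\ F_i,\ H_i],\qquad Z=[k,\ \tfrac12,\ 0].$$
All weights lie in $]0,a_1]$ and $D\ge2qa_1$. By the proof of Theorem 3.1(ii), only multisets $T$ with $|T|\le q$ matter, and Lemma 3.2 decides which of them are bad.

For such a $T$, let $\bar n,\bar F,\bar H$ be the sums of the three parameters, and let $E=\sum(q-n)\le kq<\rho$. If $\bar F\ge1$, then
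$$B(T)>\rho(\bar n-1)\ge C(\lceil A(T)\rceil),$$
so $T$ is not bad. If $\bar F<1$, then $\lceil A(T)\rceil=\bar n\equiv-E\pmod q$. Therefore
$$T\text{ is bad}\iff\bar F<1\ \text{ and }\ \bar H<q\lfloor E/q\rfloor.\tag{6.1}$$

Suppose $T$ is bad. Since $\bar F<1$, it contains at most one item that is not of the form $P_i$.

If that item is $O_l$, all the others are $P_i$ with $i<l$, and $E<2q$. Either $T=\{O_l\}$ and $E<q$, or $\bar H\ge q-H_{l-1}+H_i\ge q$. Both contradict (6.1).

Otherwise $E=|T|$, so $|T|=q$ and $\bar H<q$. Thus $T$ consists of $Z$ and $k$ items $P_i$. For a multiset of this form, $\bar F<1$ means $\sum v_i\le\tau$, and $\bar H<q$ means $\sum v_i\ge\tau$.

Hence the prescribed coefficients of the $O_i$ and $P_i$ are valid together. They remain valid with that of $Z$ if and only if the instance has no solution.

Now lift in the sequence $O_1,P_1,O_2,P_2,\dots,O_\nu,P_\nu,Z$. Raising the coefficient of an item slightly, with its weight fixed, lowers its $F$ and its $H$ by the same amount. By (6.1), this makes the following multisets bad:

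- $\{O_1\}$ or $\{Z\}$, when that item is raised;
- $\{O_i,P_i\}$, when $P_i$ is raised;
- $\{P_{i-1},O_i\}$, when $O_i$ with $i\ge2$ is raised.

So sequential lifting gives the prescribed coefficients to all $O_i$ and $P_i$. It gives $Z$ the coefficient $k-\frac12$ if and only if the instance has no solution.

It remains to recall why the problem we reduced from is hard. The argument is that of Pătraşcu & Williams (2010). Split the $t$ numbers of a Subset Sum instance with target $\tau_0$ into $k$ nearly equal groups, and list the subset sums of each group that are at most $\tau_0$. Add $(k\tau_0+1)(k+1)^i$ to each entry of the $i$th list, and add all $k$ of these offsets to the target. A solution must then use exactly one entry from each list.

Taking $k=t$ gives NP-hardness. Under ETH there is $\epsilon>0$ such that Subset Sum with $t$ numbers of $O(t)$ bits cannot be solved in time $O(2^{\epsilon t})$. This follows from the sparsification lemma of Impagliazzo, Paturi & Zane (2001) and the standard reduction from 3-SAT. For fixed $k$ our instance has length $2^{t/k}t^{O(1)}$. A running time $F(q)\mathcal L^{o(q)}$ would therefore contradict ETH for a sufficiently large fixed $k$. □
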